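# The optimal cost of black-box multilevel approximate Bayesian computation for posterior distribution functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel methods for approximate Bayesian computation (ABC) are analyzed through three exponents: the weak order $\alpha$, the strong order $\beta$, and the order $\gamma$ of the acceptance rate. We determine, up to constant factors, the worst-case number of calls to a black-box simulator needed to estimate the posterior distribution function with uniform error $h$. We assume known exponents, a bounded parameter region and bounded marginal densities. Under these conditions one may take $\beta\le2\alpha$. If $\beta\le\alpha$, ABC rejection is optimal. If $\beta>\alpha$, a polynomial gain is possible, and we attain the optimum by giving each spatial scale its own acceptance threshold. When $\alpha<\beta\le\gamma$, choosing parameters sequentially saves exactly one logarithmic factor over sampling the prior. The cost $h^{-2-(\gamma-\beta)/\alpha}\log(1/h)$ proposed by Warne, Baker and Simpson for $\beta<\gamma$ is unattainable in this setting: its exponent is too small by exactly $\min\{1,\beta/\alpha\}$.

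## Author Summary

Estimating reaction rates from data can require an enormous number of simulations. We ask how many can be saved when the model is accessed only by simulating it and only the standard convergence orders are known. In the worst case, nothing beyond a constant factor is saved unless the strong order exceeds the weak order. When it does, we give methods that achieve the largest possible saving.

## Introduction

Likelihoods of stochastic biochemical reaction networks can rarely be evaluated, so inference often proceeds by simulation. ABC rejection draws parameters from the prior and keeps those whose simulated data lie within $\epsilon$ of the observations. If the bias has order $\epsilon^\alpha$ and the acceptance rate has order $\epsilon^\gamma$, estimating the posterior cumulative distribution function (CDF) with error $h$ takes about $h^{-2-\gamma/\alpha}$ simulations.

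Warne, Baker and Simpson [1] applied multilevel Monte Carlo [2, 3] to a sequence of thresholds. For strong order $\beta<\gamma$, they proposed the cost

$$O\big(h^{-2-(\gamma-\beta)/\alpha}\log(1/h)\big),\tag{1}$$

a gain of $h^{-\beta/\alpha}$. This calculation needs closely coupled samples from neighboring ABC posteriors at the price of ordinary accepted samples. Later work notes the difficulty of constructing such couplings and substitutes approximate couplings [4] or importance sampling [5]. It does not determine what gain is possible.

The closest lower bound for ABC is due to Barber et al. [6]. It concerns the choice of threshold within rejection sampling. Nguyen [7] proves minimax results in the number of observations, with sufficient simulation budgets. In nonparametric regression, the exponent $2+\gamma/\alpha$ goes back to Stone [8], and our case $\beta\le\alpha$ is essentially that classical bound. Recent minimax theory for conditional distributions [9, 10] uses independent samples and Wasserstein or Hölder-type losses. It does not cover uniform error under two different convergence orders, or sequentially chosen parameters.

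In this study, we find the optimal cost for all $(\alpha,\beta,\gamma)$, including logarithmic factors. The main contribution is the range $\beta>\alpha$, where, to our knowledge, both the lower bounds and the matching methods are new.

We use several existing ideas. Smoothing the indicator comes from Giles et al. [3], levels of spatial resolution from Heinrich [11], and resolution-dependent bandwidths from wavelet estimation, as in [9]. Our sequential method is related to distilled sensing [12] and spatially adaptive sensing [13]. Our lower bounds use standard testing inequalities [14] and, in one case, a signal hidden along a path in a tree, as in [15].

## Methods

In this section, we specify the computational problem and present two algorithms. Their analysis is given in Appendices S1 and S2.

### Parameter inference with a simulator

Let $\theta\in[0,1]^M$ have a known prior $\pi$. A simulator call at $\theta$ returns fresh data and their discrepancy $\rho$ from the observations. With $\theta\sim\pi$, let $Z_\epsilon=\mathbb P(\rho<\epsilon)$, and let $\pi_\epsilon$ be the law of $\theta$ given $\rho<\epsilon$. Denote the posterior by $\pi_0$. The CDFs of $\pi_\epsilon$ and $\pi_0$ are $F_\epsilon$ and $F$. We write $\mu(f)=\int f\,d\mu$.

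An algorithm may randomize, choose each parameter from earlier results, and decide when to stop. It has no other access to the model. Its cost is its expected number of calls, and its root mean squared error is

$$\mathrm{RMSE}=\big(\mathbb E\|\hat F-F\|_\infty^2\big)^{1/2}.$$

An algorithm is *prior-sampling* if its successive parameters are independent draws from $\pi$.

### Assumptions

Fix known constants $\alpha,\beta,\gamma>0$ and $A\ge2$. We consider all models such that, for $0<\epsilon\le1$:

1. $\|F_\epsilon-F\|_\infty\le A\epsilon^\alpha$.
2. Some coupling of $\theta_\epsilon\sim\pi_\epsilon$ and $\theta_0\sim\pi_0$ has $\mathbb E|\theta_\epsilon-\theta_0|_1\le A\epsilon^\beta$.
3. $Z_\epsilon\ge\epsilon^\gamma/A$.
4. The one-dimensional marginals of $\pi$ and $\pi_0$ have densities bounded by $A$.

The first two are the convergence assumptions of [1]. The third is the acceptance-rate bound by which [1] justifies its sampling cost. The coupling in Assumption 2 exists, but a sampler for it is not supplied. Assumption 4 makes $F$ Lipschitz, so measuring error on a grid of spacing $O(h)$ gives an equivalent problem.

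**We assume $\beta\le2\alpha$ throughout.** If $\beta>2\alpha$, Assumptions 2 and 4 imply weak order $\beta/2$, and our results hold with $\alpha$ replaced by $\beta/2$ (Appendix S1). Unless stated otherwise, constants depend only on $\alpha,\beta,\gamma,A,M$, and $h$ is sufficiently small.

### A multilevel approach to smoothing

Set $J=\lfloor\log_2(1/h)\rfloor$ and $w_j=2^{-j}$. Define smoothed indicators by

$$\chi_j(x)=\min\{1,\max\{0,1-x/w_j\}\},\qquad g_{j,s}(\theta)=\prod_{k=1}^M\chi_j(\theta_k-s_k).$$

For each coordinate $i$, put $\psi^i_{0,s}=g_{0,s}/M$ and, for $j\ge1$,

$$\psi^i_{j,s}(\theta)=(\chi_j-\chi_{j-1})(\theta_i-s_i)\prod_{k<i}\chi_j(\theta_k-s_k)\prod_{k>i}\chi_{j-1}(\theta_k-s_k).$$

These functions telescope to $g_{J,s}$, so Assumption 4 gives

$$\Big|F(s)-\sum_{i=1}^M\sum_{j=0}^J\pi_0(\psi^i_{j,s})\Big|\le2MAh.\tag{2}$$

We treat each $i$ separately and drop the superscript. We replace the $j$th term by

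$$a_j(s)=\pi_{\epsilon_j}(\psi_{j,s}).$$

At coarse levels, $\psi_{j,s}$ has a small Lipschitz constant, so strong convergence permits a loose threshold $\epsilon_j$. Fine levels need tight thresholds, but their narrow supports reduce the variance.

A *block* $b$ of level $\ell(b)=j$ is the set of $s\in[0,1]^M$ with $s_i$ in a dyadic interval $[x,x+w_j)$. The last interval is closed. The block's *slab* is $T_b=\{\theta:x\le\theta_i\le x+3w_j\}$. For $s\in b$, the function $\psi_{j,s}$ vanishes outside $T_b$. Nested blocks have nested slabs.

A *band* is a set of levels $\{j_0,\dots,j_1\}\subseteq\{0,\dots,J\}$. A *chain* is a nested sequence $b_{j_0}\supset\dots\supset b_{j_1}$ with one block at each level. Thresholds $\epsilon_j\le1$ on a band have *type* $(Q,V)$, where $Q\ge1$, if

$$\pi_{\epsilon_j}(T_b)\le Qw_j\quad\text{whenever }\ell(b)=j,\qquad Q\sum_jw_j\epsilon_j^{-\gamma}\le V.$$

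We also require $Qw_{j_0}\le C$, which holds in every application below.

**Algorithm 1** A run of size $N$ on a band

1. For each $j$, perform ABC rejection at $\epsilon_j$ until $n_j=\lceil N(Qw_j)^{3/2}/V\rceil$ samples are accepted. Let $t_j$ be the number of calls divided by $n_j$.
2. Generate $N$ new pairs $(\theta^{(n)},\rho^{(n)})$ using the prior.
3. Return $\hat a_j(s)=(t_j/N)\sum_n\psi_{j,s}(\theta^{(n)})\mathbf 1\{\rho^{(n)}<\epsilon_j\}$ for each $j$.

For $0<\tau\le h$, a *$\tau$-run* is a run of size $\lceil C_1V/\tau^2\rceil$, with $C_1$ fixed in Lemma 3. Our prior-sampling estimators are pointwise medians of such runs.

### Improving performance with sequential proposals

Controlling the error at all locations normally costs a logarithmic factor. Strong convergence, however, forces the difference between two thresholds to be small at most locations. We can search for the exceptions.

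Take two threshold sequences of type $(Q,V)$ on one band, with terms $a_j$ and $a'_j$, and put $d_j=a_j-a_j'$. Subtracting a pair of runs estimates $d_j$. A run *restricted* to a family of blocks skips the simulations in step 2 whose parameters fall outside their slabs. This leaves its estimates for those blocks and their sub-blocks unchanged.

**Algorithm 2** Estimation of $\sum_jd_j$, with inputs $\tau\le h$, $m\ge2$ and $p\le1/2$

1. Let $\mathcal B_1$ contain all blocks of level $j_0$. Set $R=\lceil\log_2J\rceil$ and $\tau_r=\tau/r^2$.
2. For $r=1,\dots,R$:
   - Generate $\lceil8\log(2^{r+1}m/p)\rceil$ pairs of $(\tau_r/2)$-runs restricted to $\mathcal B_r$.
   - For each block $b\subseteq b'\in\mathcal B_r$ in the band and each $s\in b$, let $\hat D_b(s)$ be the median estimate of $\sum_{j=\ell(b')}^{\ell(b)}d_j(s)$.
   - Let $\mathcal B_{r+1}$ consist of the maximal such blocks with $\sup_{s\in b}|\hat D_b(s)|>2\tau_r$.
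3. Generate $\lceil8\log(2^{J+1}/p)\rceil$ pairs of $(\tau/2)$-runs restricted to $\mathcal B_{R+1}$. For $s\in b\in\mathcal B_{R+1}$, return the median estimate of $\sum_{j=\ell(b)}^{j_1}d_j(s)$. Return zero elsewhere.

## Results

In this section, we state the optimal costs, compare them with Equation (1), and examine two biochemical examples.

### Optimal computational cost

Let $N_{\rm all}(h)$ be the least worst-case cost among algorithms with $\mathrm{RMSE}\le h$ on every model satisfying Assumptions 1–4. Define $N_{\rm prior}(h)$ in the same way for prior-sampling algorithms.

**Theorem 1.** *For every $M\ge1$ and $\beta\le2\alpha$, these costs have the following orders as $h\to0$, with matching upper and lower bounds.*

| Regime | Condition | $N_{\rm all}(h)$ | $N_{\rm prior}(h)$ |
|---|---|---|---|
| I | $\beta\le\alpha$ | $h^{-2-\gamma/\alpha}$ | $h^{-2-\gamma/\alpha}$ |
| II | $\beta>\alpha$, $\gamma<\beta$ | $h^{-2-\gamma/\beta}$ | $h^{-2-\gamma/\beta}$ |
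| III | $\beta>\alpha$, $\gamma=\beta$ | $h^{-3}\log^2(1/h)$ | $h^{-3}\log^3(1/h)$ |
| IV | $\beta>\alpha$, $\gamma>\beta$ | $h^{-3-(\gamma-\beta)/\alpha}$ | $h^{-3-(\gamma-\beta)/\alpha}\log(1/h)$ |

Appendix S2 proves the upper bounds and Appendix S3 proves the lower bounds. The lower bounds hold even with a uniform prior and $Z_\epsilon=\epsilon^\gamma$ exactly. Allowing constants to depend on the model does not improve the rates (Appendix S4).

**Theorem 2.** *Let $\beta\le2\alpha$. Suppose an algorithm takes $h$ as input and, on each fixed model satisfying Assumptions 1–4, has RMSE $O(h)$ and cost $O(g(h))$, with model-dependent constants. Then $g(h)\ge cN_{\rm all}(h)$ for some $c>0$ and all small $h$. For a prior-sampling algorithm, the same holds with $N_{\rm prior}$.*

### Theoretical performance gain

Apart from logarithms, the optimal gain over the rejection cost $h^{-2-\gamma/\alpha}$ is $h^{-\xi}$, where

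$$\xi=\min\{\beta,\gamma\}\max\{0,\,1/\alpha-1/\beta\}.$$

For $\beta<\gamma$, this equals $\max\{0,\beta/\alpha-1\}$, in place of the value $\beta/\alpha$ implied by Equation (1).

For illustration, [1] fits $\alpha\approx0.75$ and $\beta\approx0.25$ for its degradation/production model. Those orders guarantee no polynomial gain. Its degradation model gives $\alpha\approx0.96$ and $\beta\approx1.54$. With $\gamma=1$, those orders reduce the cost exponent from about $3.04$ to $2.65$.

### Example 1: Isomerization

The lower bounds in Regimes I and II already hold among first-order mass-action networks with smooth posteriors. Consider

$$X_1\xrightarrow{\theta}X_2,\qquad X_1\xrightarrow{\kappa}\emptyset,\qquad X_2\xrightarrow{(1+\sigma\delta)\kappa}\emptyset,$$

where $\theta$ is uniform on $[0,1]$ and $\sigma\in\{0,1\}$ is internal to the simulator. Start with one molecule of $X_1$ and $\Omega=\lfloor\delta^{-1/\max\{\alpha,\beta\}}\rfloor$ inert molecules, and set $\kappa=\Omega^{-\gamma}$. The observation is that only the inert molecules remain at time 1. The relative Euclidean discrepancy of [1] is then either $0$ or $1/\Omega$.

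As $\delta\to0$, the likelihood is, uniformly in $\theta$,

$$(1-e^{-\kappa})\big[1+\sigma\delta\{v(\theta)+o(1)\}\big],\qquad v(\theta)=\int_0^1(1-e^{-\theta t})\,dt\in[0,e^{-1}].$$

For $\epsilon\le1/\Omega$, ABC is exact and $Z_\epsilon\ge\kappa/2$. For larger $\epsilon$, ABC returns the prior, whose density is within $\delta\le\epsilon^{\max\{\alpha,\beta\}}$ of the posterior density. Thus Assumptions 1–4 hold.

Since $v$ is not constant, taking $\delta$ to be a large multiple of $h$ separates the two CDFs by $8h$. The Kullback–Leibler divergence for one complete trajectory, from $\sigma=0$ to $\sigma=1$, is at most $\kappa(\delta-\log(1+\delta))\le\kappa\delta^2/2$. The testing reduction in Appendix S3 therefore gives cost at least $ch^{-2-\gamma/\max\{\alpha,\beta\}}$.

The network must vary with $h$ here. For one fixed network with exactly observed counts, exact matching has cost $O(h^{-2})$.

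### Example 2: Delayed production

A delay can produce $\beta>\alpha$. Suppose the first transcripts in $q$ cells appear at times $\theta+E_k$, where the $E_k$ are independent standard exponentials and $\theta$ is uniform on $[0,1]$. Use the maximum-norm discrepancy. Suppose the observed times are distinct, with minimum $t_*\in(0,1)$.

The posterior density is proportional to $e^{q\theta}\mathbf 1\{\theta\le t_*\}$. For small $\epsilon$, ABC alters this indicator only where $x=\theta-t_*\in(-\epsilon,\epsilon)$, replacing it by

$$\frac{e^{-x}-e^{-\epsilon}}{2\sinh\epsilon}=\frac{\epsilon-x}{2\epsilon}+O(\epsilon).$$

The change is odd in $x$ to leading order. Hence $F_\epsilon-F$ is $O(\epsilon^2)$ outside this interval, is $O(\epsilon)$ inside it, and has exact order $\epsilon$ at $t_*$. In one dimension, the best coupling distance is $\int|F_\epsilon-F|$. The assumptions therefore hold with $(\alpha,\beta,\gamma)=(1,2,q)$ and a suitable $A$.

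Rejection requires order $h^{-2-q}$ calls. Our methods use $O(h^{-5/2})$ for $q=1$, $O(h^{-3}\log^2(1/h))$ for $q=2$, and $O(h^{-1-q})$ for $q\ge3$.

## Conclusion

Under Assumptions 1–4, strong convergence accelerates black-box estimation of the posterior CDF exactly when its order exceeds the weak order. The optimal gain needs no coupling of posterior samples. It comes from matching thresholds to spatial scales.

These results are asymptotic and count only simulator calls. They do not dispute the measured gains in [1], and they do not constrain methods that exploit a model's internal structure. Our algorithms require the convergence parameters, and we have not tested their constants numerically.

## References

1. Warne DJ, Baker RE, Simpson MJ. Accelerating computational Bayesian inference for stochastic biochemical reaction network models using multilevel Monte Carlo sampling. bioRxiv preprint. 2016.
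2. Giles MB. Multilevel Monte Carlo path simulation. Operations Research. 2008;56:607–617.
3. Giles MB, Nagapetyan T, Ritter K. Multilevel Monte Carlo approximation of distribution functions and densities. SIAM/ASA Journal on Uncertainty Quantification. 2015;3:267–295.
4. Warne DJ, Baker RE, Simpson MJ. Multilevel rejection sampling for approximate Bayesian computation. Computational Statistics and Data Analysis. 2018. arXiv:1702.03126.
5. Jasra A, Jo S, Nott D, Shoemaker C, Tempone R. Multilevel Monte Carlo in approximate Bayesian computation. arXiv:1702.03628.
6. Barber S, Voss J, Webster M. The rate of convergence for approximate Bayesian computation. Electronic Journal of Statistics. 2015;9:80–105.
7. Nguyen HD. On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. 2026. arXiv:2608.15648.
8. Stone CJ. Optimal rates of convergence for nonparametric estimators. Annals of Statistics. 1980;8:1348–1360.
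9. Tang R, Yang Y. Minimax optimal rates for regression on manifolds and distributions. 2025. arXiv:2506.07504.
10. Park S, Moon KS, Kim H. Minimax rates for conditional generative learning under Wasserstein loss. 2026. arXiv:2610.35490.
11. Heinrich S. Monte Carlo complexity of global solution of integral equations. Journal of Complexity. 1998;14:151–175.
12. Haupt J, Castro RM, Nowak R. Distilled sensing: adaptive sampling for sparse detection and estimation. IEEE Transactions on Information Theory. 2011;57:6222–6235.
13. Bull AD. Spatially-adaptive sensing in nonparametric regression. Annals of Statistics. 2013;41:41–62.
14. Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.
15. Arias-Castro E, Candès EJ, Helgason H, Zeitouni O. Searching for a trail of evidence in a maze. Annals of Statistics. 2008;36:1726–1757.
16. van der Vaart AW, Wellner JA. Weak Convergence and Empirical Processes. Springer; 1996.

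## Supporting Information

### S1. Bias and sampling error

For a level-$j$ block and a signed measure $\nu$, write $\|\nu\|_b=\sup_{s\in b}|\nu(\psi_{j,s})|$. Put $e_j(\epsilon)=\min\{\epsilon^\alpha,\epsilon^\beta/w_j\}$.

**Lemma 1.** *For blocks of level $j$,*

$$\|\pi_\epsilon-\pi_0\|_b\le Ce_j(\epsilon),\qquad\sum_b\|\pi_\epsilon-\pi_0\|_b\le C\epsilon^\beta/w_j,\qquad\pi_\epsilon(T_b)\le C(w_j+e_j(\epsilon)).$$

*Proof.* We have $\chi_j(x)=\mathbb P(x\le U)$ for $U$ uniform on $[0,w_j]$. Integrating a product of these functions therefore averages CDF values. Assumption 1 gives $\|\pi_\epsilon-\pi_0\|_b\le2A\epsilon^\alpha$.

For any points $s_b\in b$ and any signs, $\sum_b\pm\psi_{j,s_b}$ is $3/w_j$-Lipschitz in $\ell_1$, because at most three slab interiors overlap. Assumption 2 gives the second inequality and completes the first.

Assumptions 1 and 4 give $\pi_\epsilon(T_b)\le3Aw_j+2A\epsilon^\alpha$. Alternatively, bound $\mathbf 1_{T_b}$ by a $1/w_j$-Lipschitz function supported on a slab of width $5w_j$. This gives $\pi_\epsilon(T_b)\le5Aw_j+A\epsilon^\beta/w_j$. ∎

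Smoothing an orthant from above and below at width $w$ likewise gives $\|F_\epsilon-F\|_\infty\le MAw+A\epsilon^\beta/w$. Taking $w=\epsilon^{\beta/2}$ proves weak order $\beta/2$. Conversely, that order implies every smaller order. This justifies the reduction to $\beta\le2\alpha$.

**Lemma 2.** *Let $G_1,\dots,G_N$ be the CDFs of independent copies of a random finite measure $\nu$ on $\mathbb R^d$, with total mass $\Phi$. Then*

$$\mathbb E\Big\|N^{-1}\sum_nG_n-\mathbb EG_1\Big\|_\infty\le C_d\sqrt{\mathbb E\Phi^2/N}.$$

*Proof.* For a class with square-integrable envelope $\Phi$, the bracketing inequality [16, Theorem 2.14.2] bounds the left side by

$$CN^{-1/2}\|\Phi\|_2\int_0^1\sqrt{1+\log N_{[\,]}(\eta\|\Phi\|_2)}\,d\eta.$$

Here $N_{[\,]}(x)$ is the number of $L^2$ brackets of size $x$ needed to cover the class.

The measure $\lambda(\cdot)=\mathbb E[\Phi\nu(\cdot)]$ has mass $\mathbb E\Phi^2$. Split each axis into $O(d/\eta^2)$ points and open intervals, so that each interval has marginal $\lambda$-mass at most $\eta^2\mathbb E\Phi^2/d$. For a product cell, let $O^-$ and $O^+$ be the intersection and union of the orthants with corners in that cell. Then

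$$\mathbb E\,\nu(O^+\setminus O^-)^2\le\lambda(O^+\setminus O^-)\le\eta^2\mathbb E\Phi^2.$$

Thus $(Cd/\eta^2)^d$ brackets suffice, and the integral is bounded. ∎

**Lemma 3.** *For a sufficiently large $C_1$ and any fixed chain, a $\tau$-run satisfies, with probability at least $7/8$,*

$$\Big|\sum_{l=j}^{j'}(\hat a_l(s)-a_l(s))\Big|\le\tau\quad\text{for all }j_0\le j\le j'\le j_1,\ s\in b_{j'}.\tag{3}$$

*Step 1 of the run costs at most $CN\sqrt{Qw_{j_0}}$.*

*Proof.* The variable $\zeta_j=t_jZ_{\epsilon_j}$ has mean 1 and variance at most $1/n_j$. In particular, $\mathbb E\zeta_j\zeta_l\le2$.

Condition on step 1. For one simulated pair, the function

$$(s,j')\mapsto\sum_{j\le j'}t_j\mathbf 1\{\rho<\epsilon_j,\ \theta\in T_{b_j}\}\,\psi_{j,s}(\theta)$$

is a difference of CDFs of two measures on $\mathbb R^{M+1}$. Each has mass at most $\Phi=\sum_jt_j\mathbf 1\{\rho<\epsilon_j,\theta\in T_{b_j}\}$. For $s\in b_{j'}$, the sample average of this function is $\sum_{j\le j'}\hat a_j(s)$, and its conditional mean is $\sum_{j\le j'}\zeta_ja_j(s)$. Averaging also over step 1,

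$$\mathbb E\Phi^2\le4\sum_{j\le l}\frac{Qw_l}{Z_{\epsilon_j}}\le8AV.$$

Since $|a_j|\le Qw_j$, we also have

$$\mathbb E\sum_j|\zeta_j-1|\,\|a_j\|_\infty\le\sqrt{V/N}\sum_j(Qw_j)^{1/4}\le C\sqrt{V/N}.$$

By Lemma 2 and Jensen's inequality, the largest error among sums starting at $j_0$ has expectation at most $C\sqrt{V/N}$. Each sum in (3) is a difference of at most two such sums. Markov's inequality proves (3).

Finally, $w_j\ge h$ and $N\ge V/h^2$, so

$$\sum_j n_j/Z_{\epsilon_j}\le AN\sqrt{Qw_{j_0}}+AV/h\le2AN\sqrt{Qw_{j_0}}.\qquad∎$$

If each of $t$ independent trials succeeds with probability at least $3/4$, Hoeffding's inequality gives a strict majority of successes with probability at least $1-e^{-t/8}$. Pointwise medians inherit any bound satisfied by such a majority. A union bound over the $2^{j_1}$ chains gives the following.

**Lemma 4.** *For $\tau\le h$ and $p\le1/2$, prior sampling estimates $\sum_ja_j$ uniformly within $\tau$, with probability at least $1-p$, at cost at most $CV\tau^{-2}(j_1+\log(1/p))$.*

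The next lemma removes the term $j_1$ for sparse differences.

**Lemma 5.** *Suppose that*

$$\sum_{j=j_0}^{j_1}\ \sum_{\ell(b)=j}\ \sup_{s\in b}|d_j(s)|\le m\tau,\qquad(Q+m)w_{j_0}\le J^{-4}.$$

*Then Algorithm 2 has uniform error at most $7\tau$ with probability at least $1-p$. Its cost is at most $CV\tau^{-2}\log(m/p)$.*

*Proof.* Define the *mass* of a block as the part of the displayed sum contributed by that block and its sub-blocks. Call a block *heavy* if its mass exceeds $\tau$. Minimal heavy blocks are disjoint, so at most $m$ fixed chains contain all heavy blocks.

**Error.** On a fixed chain, the round-$r$ medians are accurate within $\tau_r$ except with probability $2^{-r-1}p/m$, conditionally on earlier rounds. Hence, with probability at least $1-p$, every round is accurate on the chains just chosen, and step 3 is accurate within $\tau$ on all chains. Assume this event.

Fix $s$. Let $l_r$ be the level of the block of $\mathcal B_r$ containing $s$. Let $l$ be the first level at which the block containing $s$ is not heavy. In either case, use $j_1+1$ if no such level exists. Then $j_0=l_1\le\dots\le l_{R+1}$, and the algorithm omits exactly the levels $j<l_{R+1}$.

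The omitted levels with $j\ge l$ contribute at most $\tau$. The others split into the intervals $l_r\le j<\min\{l_{r+1},l\}$. Each nonempty interval ends at a heavy block whose round-$r$ statistic was at most $2\tau_r$. Its sum is therefore at most $3\tau_r$ in absolute value. Including step 3, the error is at most $2\tau+3\sum_r\tau_r<7\tau$.

**Cost.** At most $mR^2$ blocks of level $j_0$ have mass exceeding $\tau_R$. A chain starting at any other block can meet $\mathcal B_r$ only if its medians were inaccurate in every earlier round. This has probability at most $4^{1-r}$. Averaging over chains, the expected total width of $\mathcal B_r$ is at most $4^{1-r}+mR^2w_{j_0}$.

By Assumption 4 and Lemma 3, a run of size $N$ restricted to $\mathcal B_r$ has cost at most

$$CN\big(4^{1-r}+mR^2w_{j_0}+\sqrt{Qw_{j_0}}\big)\le CN4^{-r}\qquad(r\le R+1).$$

The total cost is therefore at most

$$CV\tau^{-2}\Big[\sum_{r\ge1}r^44^{-r}\big(r+\log(m/p)\big)+J^{-2}\big(J+\log(1/p)\big)\Big].\qquad∎$$

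### S2. Asymptotic performance analysis

We first obtain uniform error $Ch$ with probability at least $3/4$.

In Regime I, use rejection at $\epsilon=h^{1/\alpha}$ with $\lceil h^{-2}\rceil$ accepted samples, and apply Lemma 2 to point masses.

In the other regimes, we choose tolerances $h_j\le h$ with $\sum_jh_j\le Ch$, and thresholds with $e_j(\epsilon_j)\le h_j$. By Equation (2) and Lemma 1, it suffices to estimate $\sum_ja_j$ within $Ch$. Since $h_j\le w_j$, these thresholds allow $Q=C$. Below, the failure probabilities sum to $O(p_0)$. We choose the constant $p_0$ so that their total over the $M$ coordinates is at most $1/4$.

For sequential estimation, let $a_{j,k}$ denote the term with threshold $2^{k/\beta}\epsilon_j$. We use

$$a_j=a_{j,K}+\sum_{k=0}^{K-1}(a_{j,k}-a_{j,k+1}).\tag{4}$$

In each use, $\epsilon_j^\beta\le h$ and $2^Kh\to0$, so all thresholds are at most 1.

**Regime II.** Take $h_j=h/(j+1)^2$ and $\epsilon_j=(h_jw_j)^{1/\beta}$. Apply Lemma 4 to each level separately, with $\tau=h_j$ and $p=p_02^{-j}$. Since $\gamma<\beta$, the cost is at most

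$$C\sum_j(j+1)w_j^{1-\gamma/\beta}h_j^{-2-\gamma/\beta}\le Ch^{-2-\gamma/\beta}.$$

**Regime III, prior sampling.** Take $h_j=h/J$ and $\epsilon_j=(h_jw_j)^{1/\beta}$. The full band has $V\le CJ^2/h$. Lemma 4 with $\tau=h$ and $p=p_0$ gives cost $CJ^3/h^3$.

**Regime III, sequential sampling.** On the band $j<\sqrt J$, use $h_j=h/\sqrt J$ instead. Then $V\le CJ/h$, and Lemma 4 costs $CJ^{3/2}/h^3$.

On the remaining band, keep $h_j=h/J$ and use (4) with $K=\lceil\log_2J\rceil$. Since $2^kh_j\le2h\le2w_j$, the thresholds with index $k$ have type $(C,\,C2^{-k}J^2/h)$. Lemma 4 estimates $\sum_ja_{j,K}$ within $h$ at cost $CJ^2/h^3$.

For the $k$th difference, Lemma 1 bounds the total mass by $C2^kh$. Apply Lemma 5 with

$$\tau=h/(k+1)^2,\qquad m=C2^k(k+1)^2,\qquad p=p_02^{-k}.$$

Its width condition holds because $m\le CJ^2$ and $w_{j_0}\le2^{-\sqrt J}$. The cost is $C2^{-k}(k+1)^5J^2/h^3$. Summing over $k$ gives error $Ch$ and cost $CJ^2/h^3$.

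**Regime IV, prior sampling.** Put

$$N_*=h^{-3-(\gamma-\beta)/\alpha},\qquad j_*=\lfloor(\beta/\alpha-1)\log_2(1/h)\rfloor,\qquad\Delta_j=1+|j-j_*|.$$

Take $h_j=h/\Delta_j^2$ and $\epsilon_j=\max\{h_j^{1/\alpha},(h_jw_j)^{1/\beta}\}$. Let $\eta=\min\{1,\gamma/\beta-1\}>0$. Using the first term of the maximum for $j\ge j_*$ and the second for $j<j_*$ gives

$$c_j:=w_j\epsilon_j^{-\gamma}h_j^{-2}\le CN_*\Delta_j^C2^{-\eta\Delta_j}.\tag{5}$$

Apply Lemma 4 to each level with $\tau=h_j$ and $p=p_0/(J+1)$. The cost is $CJ\sum_jc_j\le CJN_*$.

**Regime IV, sequential sampling.** Treat levels with $\Delta_j>\sqrt J$ as above. By (5), together they cost $O(N_*)$.

Treat every other level as a separate band, using (4) with $K=\lceil\sqrt J\rceil$. Since $\alpha<\beta$, we have $e_j(2^{k/\beta}\epsilon_j)\le2^kh_j$. The threshold with index $k$ therefore has type $(C2^k,\,C2^{-\eta k}c_jh_j^2)$. Lemma 4, with the same $\tau$ and $p$ as above, estimates $a_{j,K}$ at cost $CJ2^{-\eta K}c_j\le Cc_j$.

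The inequality $h^{\beta/\alpha-1}\le w_{j_*}$ gives $\epsilon_j^\beta/w_j\le2^{\Delta_j}h_j$. By Lemma 1, the $k$th difference satisfies the mass condition of Lemma 5 with

$$\tau=h_j/(k+1)^2,\qquad m=C2^{\Delta_j+k}(k+1)^2.$$

The width condition holds because $Q+m=2^{O(\sqrt J)}$ and $w_j\le2^{-cJ}$. With $p=p_02^{-\Delta_j-k}$, the cost is $C2^{-\eta k}(k+1)^4(\Delta_j+k)c_j$. By (5), summing over $j$ and $k$ gives error $Ch$ and cost $CN_*$.

**From probability to RMSE.** Let $n(h)$ be the relevant order in Theorem 1, and let $K$ be minimal with $2^Kh\ge1$. For $k<K$, take the median of $O(k+1)$ repetitions, at a suitably rescaled tolerance, to obtain $G_k$ with

$$\mathbb P(\|G_k-F\|_\infty>2^kh)\le8^{-k-1}.$$

This costs at most $C(k+1)4^{-k}n(h)$. Put $G_K=H_K=0$. Working downwards, obtain $H_k$ by clipping $G_k$ pointwise to within $3\cdot2^kh$ of $H_{k+1}$.

If $G_k,\dots,G_K$ all meet their tolerances, then $H_k=G_k$ and $\|H_0-F\|_\infty\le2^{k+2}h$. This fails with probability at most $8^{-k}$, and never fails for $k=K$. Thus $H_0$ has RMSE at most $Ch$ and cost at most $Cn(h)$. Rescaling $h$ proves the upper bounds. ∎

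### S3. Derivation of the lower bounds

**A family of models.** Use the uniform prior and write $x=\theta_1$. The simulator returns $Y\in[0,1]$ with density $1+u(x,y)$. We require $|u|\le1/2$, and that $u$ integrate to zero in each variable separately. The observation is $0$ and $\rho=Y^{1/\gamma}$. Then $Z_\epsilon=\epsilon^\gamma$ and the posterior density is $1+u(x,0)$, so Assumptions 3 and 4 hold. The null model is $u=0$.

For an interval $I$, let $H_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Then $\Lambda_I(x)=(2/|I|)\int_0^xH_I$ is a tent of height 1. Let $I_j(z)$ be the level-$j$ dyadic interval containing $z\in[0,1)$.

Choose $L$ consecutive levels starting at $j_0$, set $\delta=32h/L$, and define

$$u_z(x,y)=\sum_j\frac{2\delta}{w_j}H_{I_j(z)}(x)\,H_{[0,y_j)}(y),\qquad y_j=2\epsilon_j^\gamma.$$

We will choose the levels and cutoffs so that $|u_z|\le1/2$, $y_j\le1$, and

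$$\epsilon_j^\alpha\ge L\delta,\qquad\epsilon_j^\beta\ge\delta w_j,\qquad\lambda:=y_j\delta^2/w_j\ \text{ does not depend on }j.\tag{6}$$

The posterior's first marginal CDF is $x+\delta\sum_j\Lambda_{I_j(z)}(x)$, and the other coordinates are independent uniforms. At threshold $\epsilon$, the $j$th tent is multiplied by a number in $[0,1]$, which equals 1 if $\epsilon\le\epsilon_j$. By (6), the weak error is at most $\delta\,\#\{j:\epsilon_j<\epsilon\}\le\epsilon^\alpha$. The quantile coupling has distance at most $\sum_{j:\epsilon_j<\epsilon}\delta w_j/2\le\epsilon^\beta$. Thus Assumptions 1 and 2 hold.

For uniform $z$, the sum $\sum_j\Lambda_{I_j(z)}(z)$ lies in $[0,L]$ and has mean $L/2$. It is therefore at least $L/4$ on a set $S$ of measure at least $1/3$. For $z\in S$, the posterior CDF is at distance at least $8h$ from the null CDF.

**Reduction to testing.** Suppose an algorithm has RMSE at most $h$ and cost at most $n$ on these models. Truncate or pad its execution to $N=\lceil16n\rceil$ calls. Let $P_\varnothing$ and $P_z$ be the resulting transcript laws under the null model and $u_z$, including internal randomness.

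Consider the event that the algorithm stops within $N$ calls and outputs a function within $4h$ of the null CDF. By Markov's inequality, its probability is at least $7/8$ under $P_\varnothing$ and at most $1/16$ under every $P_z$ with $z\in S$. Each such $P_z$, and their uniform mixture $\bar P$, is therefore at total variation distance at least $3/4$ from $P_\varnothing$. The inequalities $\mathrm{KL}\ge2\,\mathrm{TV}^2$ and $\chi^2\ge4\,\mathrm{TV}^2$ give

$$\mathrm{KL}(P_\varnothing\|P_z)\ge1\quad(z\in S),\qquad\chi^2(\bar P\|P_\varnothing)\ge9/4.\tag{7}$$

**Arbitrary algorithms.** Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, a call at $x$ contributes at most $\int u_z(x,y)^2dy$ to the divergence. For every $x$,

$$\iint u_z(x,y)^2\,dy\,dz\le\sum_{j,l}\frac{4\delta^2}{w_jw_l}\min\{w_j,w_l\}\min\{y_j,y_l\}=4\lambda\sum_{j,l}2^{-|j-l|}\le12\lambda L.$$

The chain rule for $\mathrm{KL}(P_\varnothing\|P_z)$ averages the queries under $P_\varnothing$, which does not depend on $z$. Integrating (7) over $S$ therefore gives

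$$N\ge\frac1{36\lambda L}.\tag{8}$$

**Prior-sampling algorithms.** Haar functions of distinct dyadic intervals are orthogonal, so

$$\iint u_zu_{z'}\,dx\,dy=4\lambda\,\#\{j:I_j(z)=I_j(z')\}.$$

For independent uniform $z,z'\in S$, this is nonzero with probability at most $3w_{j_0}$. The $N$ observations are now independent, and hence

$$\chi^2(\bar P\|P_\varnothing)=\mathbb E_{z,z'}\Big(1+\iint u_zu_{z'}\Big)^N-1\le3w_{j_0}e^{4\lambda LN}.$$

Together with (7), this gives

$$N\ge\frac{(j_0-1)\log2}{4\lambda L}.\tag{9}$$

**Regimes I and II.** Take $L=1$, $j_0=0$ and $\epsilon_0=\delta^{1/\max\{\alpha,\beta\}}$. Then (6) holds, $|u_z|\le2\delta$, and $\lambda\asymp h^{2+\gamma/\max\{\alpha,\beta\}}$. Apply (8).

**Regime III.** Take $L=j_0=\lfloor\frac14(\beta/\alpha-1)\log_2(1/h)\rfloor$ and $\epsilon_j=(\delta w_j)^{1/\beta}$. Every level has $w_j\ge h^{(\beta/\alpha-1)/2}\ge h^{1/2}$, so $|u_z|\le4\delta h^{-1/2}\to0$. For small $h$,

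$$\epsilon_j^\alpha\ge(32/L)^{\alpha/\beta}h^{(1+\alpha/\beta)/2}\ge32h.$$

Thus (6) holds with $\lambda=2\delta^3$. Equations (8) and (9) give the orders $L^2/h^3$ and $L^3/h^3$.

**Regime IV.** Take $L=1$, choose $w_{j_0}\in[4\delta^{\beta/\alpha-1},8\delta^{\beta/\alpha-1})$, and set $\epsilon_{j_0}=(\delta w_{j_0})^{1/\beta}$. Then $|u_z|\le\frac12\delta^{2-\beta/\alpha}\le\frac12$, and (6) holds with $\lambda\asymp h^{3+(\gamma-\beta)/\alpha}$. Since $j_0\asymp\log(1/h)$, Equations (8) and (9) give the stated orders.

In every case $y_j\to0$, as required. This completes the proof of Theorem 1. ∎

### S4. Model-dependent constants

We prove Theorem 2 by the usual uniform boundedness argument.

Let $\mathcal U$ consist of all Borel functions $u$ that satisfy the size and integral conditions at the start of Appendix S3, and whose models satisfy Assumptions 1 and 2. Both $F$ and $F_\epsilon$ are affine and continuous in $u$ under the supremum norm. Hence $\mathcal U$ is convex and complete, with diameter at most 1.

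For fixed $h$, the law of the first $t$ calls is continuous in $u$ in total variation. The expected cost is the supremum over $t$ of the expected cost truncated at $t$. The mean squared error is the supremum over $t$ of the expected squared error, capped at $t$, on executions that stop within $t$ calls. Both are therefore lower semicontinuous. It follows that the sets

$$\mathcal U_k=\{u\in\mathcal U:\ \mathrm{RMSE}\le kh\text{ and cost}\le kg(h)\text{ for every }h\le1/k\}$$

are closed. By hypothesis they cover $\mathcal U$. Baire's theorem gives $k$, $u_*\in\mathcal U$ and $t\in(0,1)$ such that

$$(1-t)u_*+tu\in\mathcal U_k\quad\text{for every }u\in\mathcal U.$$

Given a simulator for any $u\in\mathcal U$, we can simulate this mixture: keep each output with probability $t$, and otherwise replace it with a draw from the fixed model $u_*$. Run the algorithm on the mixture, subtract $(1-t)$ times the posterior CDF of $u_*$, and divide by $t$. The resulting algorithm has RMSE at most $kh/t$ and cost at most $kg(h)$ throughout $\mathcal U$. It is prior-sampling if the original algorithm is.

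All the hard models of Appendix S3 belong to $\mathcal U$. Their lower bounds therefore apply at error $kh/t$, which changes the orders only by constant factors. ∎
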